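# How memory starts to pay: Griffiths singularities in the discord of hidden Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** What kind of phase transition occurs when a Bayesian estimate first departs from the raw observation? Simulations of hidden Markov models have suggested both jumps and kinks. We study signals drawn from a zero-field Ising ferromagnet and observed at infinitely many sites, with independent errors of probability $b$. The discord $D$ between the two estimates has at most one onset $b_c$, which we locate exactly, and it never jumps. For the symmetric two-state hidden Markov model, it grows as a power of $b-b_c$ with an explicit exponent below one. For the nearest-neighbor model on $\mathbb Z^d$ with all sites observed, we prove that $-\log D\sim \mathrm{const}\cdot|\log(b-b_c)|^d$ at every temperature where there is an onset, and we identify the constant. A corresponding sharp law holds for causal filtering above the critical temperature. For $d\ge2$, these transitions have infinite order. They are caused by rare regions of unanimous observations.

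## I. INTRODUCTION

Recovering a discrete signal from noisy measurements is a basic task in communication, feedback control, and image restoration [1, 2]. When the noise is weak, the best estimate of a symbol can be simply the measurement of that symbol, however many other measurements are available. Drake [3] found the noise level at which this stops being true for a symmetric two-state Markov chain. Ordentlich and Weissman [4] settled the question for general binary chains and gave a sufficient low-noise condition for random fields.

A similar threshold appeared in an information engine [5] and was then studied as a phase transition in hidden Markov models (HMMs) [6]. Lathouwers and Bechhoefer [7] followed it through several families of HMMs using the *discord*, which measures how often the Bayesian and naive estimates disagree. The simulations in Refs. [6, 7] show apparent jumps in some cases and kinks in others, and Ref. [7] leaves this distinction open. It also asks where the transitions come from, and whether the mapping of an HMM onto an Ising model can be put to analytical use.

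In this paper, we take up these questions for ferromagnetic signals. This class includes the symmetric two-state HMM, HMMs with many coupled components, time series with long memory, and the standard Ising model of images. Near the threshold, an observation is overruled only when the observations that influence it are almost all against it. The order of the transition is set by the probability of this event, and hence by the geometry of the signal.

Rare-region arguments go back to Griffiths [8] and Lifshitz [9]. Power-law singularities of the effective-field distribution are also familiar for chains with independent random fields (see Ref. [10] and references therein). To our knowledge, the exact threshold for general ferromagnets and the form of the discord singularity are new.

Section II defines the models. Section III locates the transition, and Sec. IV excludes jumps. Section V explains the mechanism and finds the exponent for the two-state HMM. Section VI gives our main result, the sharp form of the singularity on $\mathbb Z^d$. The longer proofs are in the appendices.

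## II. STATE ESTIMATION IN HIDDEN ISING MODELS

The hidden states $x_i=\pm1$ occupy a countably infinite set of sites $V$, with a marked site $0$. Distinct sites have couplings $J_{ij}=J_{ji}\ge0$, with $\bar J=\sup_i\sum_jJ_{ij}<\infty$. We assume that the positive couplings connect $V$.

For a bounded field $g$, let $\langle\cdot\rangle_g$ denote the *plus state*. This is the infinite-volume limit of the measures with weights
$$
\exp\Big(\sum_{\{i,j\}}J_{ij}x_ix_j+\sum_i g_ix_i\Big)
$$
and all outside spins equal to $+1$. We write $\langle F;F'\rangle_g$ for a covariance.

The signal has law $\langle\cdot\rangle_0$. It is observed on an infinite set $O\subset V$ containing $0$. Each observation $y_i$ equals $-x_i$ with probability $b\in(0,\frac12)$ and $x_i$ otherwise, independently. Put
$$
h=\tfrac12\log\frac{1-b}{b}.
$$
Since $P(y_i|x_i)=e^{hy_ix_i}/(2\cosh h)$, conditioning on finitely many observations adds a field $hy_i$ at each of their sites.

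On $V=\mathbb Z^d$, we regard the first coordinate as time. The *filter* has $O=\{i:i_1\le0\}$, and the *smoother* has $O=\mathbb Z^d$. The nearest-neighbor model has coupling $\beta>0$ and orders at $\beta_c$, with $\beta_c=\infty$ for $d=1$. For $d=1$, it is the symmetric $2\times2$ HMM, with transition probability $a$ given by $\tanh\beta=1-2a$. On a strip of finite width, it is an HMM whose state is a whole cross section.

The Bayesian estimate of $x_0$ is the sign of $M=E[x_0\,|\,y_i,\ i\in O]$, and the naive estimate is $y_0$. The discord and the *gain* are
$$
D=2P(y_0M<0),\qquad \Gamma=E\big[\max(-y_0M,0)\big].
$$
The factor of two follows Ref. [7]. The least possible error probability is $b-\Gamma$, so the other observations pay exactly when $D>0$.

In the ordered phase on $\mathbb Z^d$, the symmetric mixture of the plus and minus states gives the same $D$ and $\Gamma$, because the average of the observations reveals the phase.

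## III. THE CRITICAL ERROR PROBABILITY

The posterior is an Ising model in a correlated random field. Its threshold, however, is fixed by a model without disorder. For $S\subset O$, define
$$
m_S(h)=\langle x_0\rangle_{h\mathbf 1_S},\qquad m(h)=m_O(h).
$$

**Theorem 1.** *For every model of Sec. II, $D>0$ if and only if $m(h)>\tanh2h$. The susceptibility $\chi=\lim_{h\downarrow0}m(h)/h$ exists, and may be infinite. If $\chi\le2$, then $D=0$ for all $b$. If $\chi>2$, the equation*
$$
m(h_c)=\tanh 2h_c \tag{1}
$$
*has exactly one positive solution. With $b_c=1/(1+e^{2h_c})$, we then have $D=0$ for $b\le b_c$ and $D>0$ for $b_c<b<\frac12$.*

Uniqueness is not evident, because added noise weakens both the observation at $0$ and the evidence against it. In App. B, we derive it from a convexity property implied by the Lee–Yang theorem.

When $\langle x_0\rangle_0=0$, we have $\chi=\sum_{i\in O}\langle x_0x_i\rangle_0$. For the $2\times2$ HMM, the condition $\chi>2$ recovers the known ranges $a<\frac14$ for the filter and $a<\frac13$ for the smoother.

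## IV. ABSENCE OF JUMPS

**Theorem 2.** *For every model of Sec. II, $D$ is continuous on $0<b<\frac12$.*

No decay of correlations is assumed, so the signal may be critical or ordered. For finite HMMs, we can also drop the ferromagnetic assumption. There the naive estimate is $\arg\max_{x_t}P(x_t|y_t)$, and $D$ is twice the probability that it fails to maximize the stationary filter.

**Proposition 3.** *The discord of a finite HMM is continuous at every parameter value where the transition matrix $\mathbf A$ is primitive and invertible, the observation matrix $\mathbf B$ has positive entries, and the naive estimate is unique for each symbol.*

Both proofs are in App. C. The proposition covers the four-site diffusing particle of Ref. [7] for $0<a<\frac12$ and $0<b<\frac34$.

## V. RARE REGIONS

From now on, we assume $\chi>2$ and let $\delta=b-b_c$ decrease to zero. Positive constants $c,C$ depend on the model but not on $\delta$. We write $f\asymp g$ if the ratio stays between positive constants, and $f\sim g$ if it tends to one.

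We define the *influence* of site $i$ by
$$
G(i)=\langle x_0;x_i\rangle_{h_c\mathbf 1_O}.
$$
For finite $S$ with $0\in S\subset O$, let $E_S$ be the event that $y_0=-1$ and $y_i=+1$ on $S\setminus\{0\}$. The following lemma is proved in App. B.

**Lemma 4.** *There are constants $C_1,c_1>0$ and a finite set $S_0\subset O$ containing $0$ such that, for small $\delta$:*

*(a) Almost surely on the event $y_0M<0$,*
$$
\sum_{i\in O\setminus\{0\}:\ y_i=y_0}G(i)\le C_1\delta .
$$
*Moreover, $\Gamma\le C\delta D$.*

*(b) If $S$ is finite, $S_0\subset S\subset O$, and $m(h_c)-m_S(h_c)\le c_1\delta$, then $D\ge P(E_S)$ and $\Gamma\ge c\,\delta P(E_S)$.*

### A. Two-state, two-symbol HMMs

**Theorem 5.** *For the filter of the symmetric $2\times2$ HMM with $0<a<\frac14$,*
$$
D\asymp\delta^{\alpha},\qquad \Gamma\asymp\delta^{1+\alpha},\qquad
\alpha=\frac{\log(1-2a)}{\log[a/(1-2a)]}\in(0,1). \tag{2}
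$$

*Proof.* An observation $+1$ multiplies the unnormalized filter by $\mathbf T=\mathrm{diag}(1-b,b)\,\mathbf A$. Equation (1) says that the leading eigenvector of $\mathbf T$ is proportional to $((1-b)^2,b^2)$. This gives Drake's threshold $a=b_c(1-b_c)$.

At that point, $\mathbf T$ has trace $1-a$ and determinant $a(1-2a)$. Its eigenvalues are therefore $1-2a$ and $a$. Put $\vartheta=a/(1-2a)$.

In the field $h_c\mathbf 1_O$, the sequence $x_0,x_{-1},\dots$ is a homogeneous two-state Markov chain with second eigenvalue $\vartheta$. Hence $G(-k)=G(0)\vartheta^k$. Iterating $\mathbf T$ also gives $m(h_c)-m_S(h_c)\le C\vartheta^k$ for $S=\{-k,\dots,0\}$.

Both parts of Lemma 4 thus involve a run of identical observations whose length $k$ differs from $\log\delta/\log\vartheta$ by a bounded amount. The leading eigenvalue of $\mathbf T$ is within $C\delta$ of $1-2a$, and $k\delta\to0$. Such a run therefore has probability $\asymp(1-2a)^k\asymp\delta^\alpha$. Finally, $\alpha<1$ is equivalent to $(1-2a)^2>a$, which holds for $a<\frac14$. ∎

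The onset is thus continuous, with infinite slope. Some values of the exponent are:

| $a$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.24 |
|---|---|---|---|---|---|
| $\alpha$ | 0.0044 | 0.036 | 0.107 | 0.465 | 0.846 |

At $a=0.01$, halving $\delta^\alpha$ requires dividing $\delta$ by about $10^{68}$. A simulation will therefore show a jump at small $a$, and something close to a kink near $a=\frac14$.

### B. General ferromagnets

Let $n(\delta)$ be the least size of a set $S\subset O$ with $\sum_{i\in O\setminus S}G(i)\le\delta$. It counts the observations needed to account for all but $\delta$ of the total influence. Define $n_0(\delta)$ in the same way from $G_0(i)=\langle x_0;x_i\rangle_0$, allowing the value $\infty$.

**Theorem 6.** *For every model of Sec. II with $\chi>2$, and small $\delta$,*
$$
c\,n(C\delta)-C\ \le\ -\log D\ \le\ C\,n_0(c\delta)+C .
$$

The proof is in App. D. Whenever $\chi>2$, it gives the following orders for both the filter and the smoother.

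| Signal | Order of $-\log D$ |
|---|---|
| Nearest-neighbor strip of finite width | $\log(1/\delta)$ |
| Nearest-neighbor $\mathbb Z^d$, $\beta\ne\beta_c$ | $[\log(1/\delta)]^d$ |
| Chain with $J_{ij}=\beta\lvert i-j\rvert^{-s}$, $s>1$, above its critical temperature | $\delta^{-1/(s-1)}$ |

Indeed, Eq. (A2) below gives $G(i)\ge ce^{-C|i|}$ in the first two cases and $G(i)\ge cJ_{0i}$ in the third. In the other direction, $G_0(i)\le Ce^{-c|i|}$ holds on strips by the transfer matrix, and on $\mathbb Z^d$ for $\beta\neq\beta_c$ by Refs. [11, 12]. For the long-range chain, $G_0(i)\le CJ_{0i}$ for $i\neq0$ [13].

## VI. MORE DIMENSIONS

On $\mathbb Z^d$, we can find the leading term exactly. Let $p(h)=\lim|\Lambda|^{-1}\log Z_\Lambda(h)$ be the pressure of the nearest-neighbor model in a uniform field $h$. Define
$$
I=\log(2\cosh h_c)+p(0)-p(h_c),\qquad N(\delta)=\#\{i\in O:G(i)\ge\delta\}.
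$$
Here $I>0$ is the cost per site, in log probability, of a large region of identical observations.

**Theorem 7.** *Consider the nearest-neighbor model on $\mathbb Z^d$, $d\ge1$, with $\chi>2$. For the smoother at any $\beta$, and for the filter at any $\beta<\beta_c$,*
$$
-\log D\ \sim\ -\log(\Gamma/\delta)\ \sim\ I\,N(\delta),\qquad N(\delta)\asymp[\log(1/\delta)]^d. \tag{3}
$$
*For the smoother, let $\tau(\xi)=-\lim_{k\to\infty}k^{-1}\log G(\lfloor k\xi\rfloor)$ be the inverse correlation length in the field $h_c$. Let $v$ be the volume of $\{\xi\in\mathbb R^d:\tau(\xi)\le1\}$. Then*
$$
D=\exp\Big[-\big(Iv+o(1)\big)\Big(\log\frac1{b-b_c}\Big)^{d}\Big]. \tag{4}
$$

The limit $\tau$ is known to exist and to be a norm [14, 15].

Lemma 4(a) forces unanimity on nearly all the sites counted by $N(\delta)$. The main work, done in App. E, is to show that unanimity on a slightly larger region suffices. Sites outside that region have little influence one at a time, but we must bound their collective, nonlinear effect with the same exponential rate.

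For $d\ge2$, both $D$ and $\Gamma$ vanish faster than every power of $\delta$. The optimal error probability $b-\Gamma$ is then nonanalytic at $b_c$, yet agrees with $b$ to all orders there. In this sense, the transition has infinite order.

## VII. CONCLUSION

For ferromagnetic signals, a Bayesian estimate starts to outperform the raw observation at a single noise level, if it ever does. That level is fixed by the magnetization curve of a pure Ising model. The singularity there is of Griffiths type, since it comes from rare patterns of observations that grow in size as the threshold is approached.

This mechanism explains the apparent jumps and kinks of the two-state HMM by one exponent. It also bears on the question in Ref. [7] of why some settings show transitions and others crossovers. In the models studied here, the same mechanism can resemble a jump, as in Eq. (2), or a crossover, as in Eq. (4).

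Several questions remain. For the filter, we have not found the leading constant at $\beta>\beta_c$ or the order of the singularity at $\beta_c$. We have not determined whether $D$ is smooth above $b_c$ when $d\ge2$. Potts signals would need other tools, since our proofs rely on inequalities for Ising ferromagnets.

## APPENDIX A: CORRELATION INEQUALITIES

We use three classical facts about finite ferromagnets [16–19].

- **FKG.** For real fields, increasing functions are positively correlated. Their means increase with the fields and with the boundary spins.
- **GHS.** For nonnegative fields, $\langle x_i;x_j\rangle$ is nonincreasing in each field.
- **Lee–Yang.** The partition function divided by $e^{\sum_i g_i}$ is a polynomial in the variables $e^{-2g_i}$, with no zeros in the open unit polydisk.

The first two pass to the plus state. We need four consequences.

First, suppose $F$ depends on the spins in a finite set $W$ and takes values in an interval of length $\ell$. Then both functions $\frac\ell2\sum_{j\in W}x_j\pm F$ are increasing. As in Ref. [20], FKG gives
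$$
|\langle x_0;F\rangle_g|\le\frac\ell2\sum_{j\in W}\langle x_0;x_j\rangle_g. \tag{A1}
$$

Second, for $j\ne0$, we may replace $x_j$ in $\langle x_0;x_j\rangle_g$ by its conditional mean $\tanh(g_j+\sum_kJ_{jk}x_k)$. This function remains increasing after we subtract $cJ_{ij}x_i$, where $c=\cosh^{-2}(\|g\|_\infty+\bar J)$. Hence
$$
\langle x_0;x_j\rangle_g\ge cJ_{ij}\langle x_0;x_i\rangle_g. \tag{A2}
$$
Since $x_0$ has positive variance and $V$ is connected, all these covariances are strictly positive.

Third, let $\langle\cdot\rangle^+_{\Lambda,g}$ be the measure on a finite set $\Lambda\ni0$ with plus boundary conditions. Put $r_\Lambda=\langle x_0\rangle^+_{\Lambda,0}-\langle x_0\rangle_0$, which tends to zero as $\Lambda\uparrow V$.

For $\Lambda'\supset\Lambda$, raising the fields on $\Lambda'\setminus\Lambda$ to infinity turns the measure on $\Lambda'$ into that on $\Lambda$. By GHS, among $g\ge0$ the resulting increase of $\langle x_0\rangle$ is largest at $g=0$. Thus $\langle x_0\rangle^+_{\Lambda,g}-\langle x_0\rangle_g\le r_\Lambda$ for all $g\ge0$. It follows that
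$$
0\le m-m_S\le r_\Lambda\qquad\text{if }O\cap\Lambda\subset S\subset O. \tag{A3}
$$

Fourth, for every $S\subset O$,
$$
h\sum_{i\in O\setminus S}\langle x_0;x_i\rangle_{h\mathbf 1_O}\ \le\ m-m_S\ \le\ h\sum_{i\in O\setminus S}G_0(i). \tag{A4}
$$
For the left inequality, start from $h\mathbf 1_O$, switch off finitely many fields in $O\setminus S$, and use GHS and monotonicity. For the right one, start from $h\mathbf 1_S$, switch on finitely many fields, and use GHS and Eq. (A3).

## APPENDIX B: CALCULATION OF THE CRITICAL ERROR PROBABILITY

### 1. The criterion

For $0\in S\subset O$, let $\varepsilon_S$ be the mean of $x_0$ when the field is $h$ on $S\setminus\{0\}$, $-h$ at $0$, and zero elsewhere. Reversing the field at $0$ gives
$$
\varepsilon_S=\frac{m_S-\tanh2h}{1-m_S\tanh2h}. \tag{B1}
$$
The derivative of this expression with respect to $m_S$ lies in $[e^{-4h},e^{4h}]$. Put $\varepsilon=\varepsilon_O$.

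Let $S(y)=\{0\}\cup\{i\in O:y_i=-y_0\}$. We claim that, almost surely,
$$
-y_0M\le\varepsilon_{S(y)}\le\varepsilon. \tag{B2}
$$
Condition first on finitely many observations, including $y_0$. If $y_0=-1$, the bound follows from monotonicity in the fields. If $y_0=+1$, flip all spins and observations, and then bound the resulting minus state by the plus state. Martingale convergence gives Eq. (B2). In particular, $D=0$ if $\varepsilon\le0$.

Now suppose that $\varepsilon>0$, and that $\varepsilon_S\ge\varepsilon/2$ for a finite $S$. On $E_S$ we have $M\le\varepsilon$, while $E[M|E_S]=\varepsilon_S$. Hence $P(M>0|E_S)\ge\frac12$, and
$$
D\ge P(E_S),\qquad \Gamma\ge\tfrac12\varepsilon P(E_S). \tag{B3}
$$
Such a set exists by Eq. (A3). This proves that $D>0$ exactly when $m>\tanh2h$.

### 2. Uniqueness

Put $z=e^{-2h}$. Work in a finite volume with plus boundary conditions and field $h\mathbf 1_S+\eta$, where $0\in S$ and $\eta>0$. Let $Z_\pm(z)$ be the parts of the Lee–Yang polynomial with $x_0=\pm1$.

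Multiplying the variable at site $0$ by $w$ shows that $Z_++wZ_-\ne0$ for $|z|<1$ and $|w|\le1$. Therefore $|Z_-|<|Z_+|$. The magnetization $(Z_+-Z_-)/(Z_++Z_-)$ is thus holomorphic in the unit disk, has positive real part, and equals $1$ at $z=0$.

Such functions form a compact family. Letting $\eta\downarrow0$ and then $\Lambda\uparrow V$, we conclude that each $m_S$ extends to a member of this family.

By the Herglotz representation, there is a probability measure $\rho$ such that, for $0\le z<1$,
$$
m=\int\frac{1-z^2}{1-2z\cos\theta+z^2}\,\rho(d\theta).
$$
We have $\tanh2h=(1-z^2)/(1+z^2)$. In the variable $s=2z/(1+z^2)$, which increases from $0$ to $1$ with $b$,
$$
\Psi(s):=\frac{m}{\tanh2h}=\int\frac{\rho(d\theta)}{1-s\cos\theta}.
$$

Thus $\Psi$ is convex and $\Psi(0)=1$. The bound $m\le\tanh(h+\bar J)$ gives $1-m\ge cz$ for small $z$, so $\Psi'(0)=\int\cos\theta\,d\rho<0$. In particular, $\rho$ is not concentrated on $\cos\theta=0$, and the convexity is strict.

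The limit $\Psi(1^-)$ exists by convexity and equals $\chi/2$. If it is at most $1$, then $\Psi<1$ on $(0,1)$. Otherwise, $\Psi-1$ has exactly one zero in $(0,1)$, with positive derivative there. This proves Theorem 1. It also shows that
$$
\varepsilon\sim\kappa\delta\quad\text{for some }\kappa>0. \tag{B4}
$$

When $\langle x_0\rangle_0=0$, the formula for $\chi$ in Sec. III follows from Eq. (A4) with $S$ empty, right-continuity of the plus state in $h$, and Fatou's lemma.

### 3. Proof of Lemma 4

If $y_0M<0$, Eq. (B2) gives $\varepsilon-\varepsilon_{S(y)}<\varepsilon$. By Eqs. (B1) and (B4), $m-m_{S(y)}\le C\delta$. Since $h<h_c$, GHS gives $\langle x_0;x_i\rangle_{h\mathbf 1_O}\ge G(i)$. The first assertion of (a) now follows from Eq. (A4). The second follows from $\Gamma\le\varepsilon D/2$.

For (b), Eq. (A3) and Vitali's theorem show that $m_S\to m$ locally uniformly in the disk as $S$ exhausts $O$. The derivatives converge as well. Given $c_1>0$, we can therefore choose $S_0$ so that $|\partial_b(m-m_S)|\le c_1$ near $b_c$ for all $S\supset S_0$.

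Under the hypothesis of (b), we then have $\varepsilon-\varepsilon_S\le2c_1e^{4h_c}\delta$. For small $c_1$, this is at most $\varepsilon/2$, and Eq. (B3) applies. ∎

## APPENDIX C: CONTINUITY OF THE DISCORD

### 1. Proof of Theorem 2

We first approximate $M$ uniformly in $b$. A related monotonicity argument appears in Ref. [21].

Let $M_\Lambda(y)=\langle x_0\rangle^+_{\Lambda,hy\mathbf 1_O}$. It bounds from above the posterior mean given any finite set of observations containing $O\cap\Lambda$. Hence $M_\Lambda\ge M$ almost surely.

The function $x\mapsto E[M_\Lambda|x]$ is increasing. Its mean can only grow if we draw the signal from $\langle\cdot\rangle^+_{\Lambda,0}$ instead. For that signal, $M_\Lambda$ is the exact posterior mean. Thus $EM_\Lambda\le\langle x_0\rangle^+_{\Lambda,0}$, and
$$
E|M_\Lambda-M|\le r_\Lambda\qquad\text{for all }b.
$$

Two conclusions follow. First, $M=\langle x_0\rangle_{hy\mathbf 1_O}$ almost surely. By Eq. (A2), this version of $M$ is strictly increasing in each $y_i$. Second, the law of $y_0M$ is weakly continuous in $b$, because this is true of $y_0M_\Lambda$.

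It remains to show that $P(M=0)=0$. We use Erdős's antichain argument [22]. Generate each $y_i$ by tossing a fair coin with probability $2b$, and by copying $x_i$ otherwise. Almost surely, infinitely many sites use a coin.

Condition on everything except the outcomes of the first $k$ coins. By strict monotonicity, the outcomes with $M=0$ form an antichain in $\{\pm1\}^k$. Sperner's theorem bounds their probability by $2^{-k}\binom{k}{\lfloor k/2\rfloor}$, which tends to zero. ∎

### 2. Proof of Proposition 3

Let $q_t$ be the distribution of $x_t$ given all observations before time $t$. Then $q_{t+1}\propto\mathbf T_{y_t}q_t$, where $\mathbf T_y=\mathbf A\,\mathrm{diag}(B_{y1},B_{y2},\dots)$.

All sufficiently long products of these matrices are positive. By Birkhoff's contraction theorem, the normalized vectors $\mathbf T_{y_{-1}}\cdots\mathbf T_{y_{-k}}w$ converge to $q_0$. The convergence is uniform over histories, probability vectors $w$, and nearby parameters. The law of $(y_0,q_0)$ is therefore weakly continuous in the parameters.

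We next adapt an argument of Furstenberg [23] to show that every linear subspace contains $q_0$ with probability $0$ or $1$. Let $\mu_i$ be the law of $q_t$ given $x_t=i$. For a subspace $W$,
$$
\mu_i(W)=\sum_{j,y}P(x_t=j,y_t=y\,|\,x_{t+1}=i)\,\mu_j(\mathbf T_y^{-1}W). \tag{C1}
$$
Consider the subspaces of least dimension that have positive probability. Distinct ones intersect in null sets. Among them, $\mu_i(W)$ therefore attains its maximum, at finitely many pairs $(i,W)$. Let $\mathcal W$ be the set of subspaces in these pairs. Equation (C1) shows that $\mathcal W$ is closed under every $\mathbf T_y^{-1}$.

Fix $W\in\mathcal W$. Each member of $\mathcal W$ contains a probability vector. For every $k$, we can thus choose $w$ with $\mathbf T_{y_{-1}}\cdots\mathbf T_{y_{-k}}w\in W$. Hence $q_0\in W$ almost surely. By minimality of the dimension, any subspace of positive probability contains $W$, and so has probability one.

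Finally, let $i$ be the naive estimate for the symbol $y$. A filter tie between $i$ and $j\neq i$ puts $q_0$ in the hyperplane $B_{yi}q(i)=B_{yj}q(j)$. If this hyperplane had probability one, averaging would give a tie in the naive estimate. It therefore has probability zero, and weak continuity gives continuity of $D$. ∎

## APPENDIX D: BOUNDS FOR GENERAL FERROMAGNETS

We prove Theorem 6. The influences are positive and summable, by Eqs. (A2) and (A4). List those of $O\setminus\{0\}$ as $a_1\ge a_2\ge\cdots$.

Put $c_2=b_c(1-e^{-1})$ and $k=n(C_1\delta/c_2)-2$. We may assume $k\ge1$. By the definition of $n$, we have $\sum_{j>k}a_j>C_1\delta/c_2$.

Given the signal and $y_0$, the events $y_i=y_0$ are independent, and each has probability at least $b_c$. Apply the exponential Markov inequality to the sum in Lemma 4(a), with parameter $\lambda=1/a_k$. Since $1-e^{-t}\ge(1-e^{-1})\min(1,t)$ for $t\geq0$,
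$$
\frac D2\le\exp\Big[\lambda C_1\delta-c_2\sum_j\min(1,\lambda a_j)\Big]
=\exp\Big[\lambda C_1\delta-c_2k-c_2\lambda\sum_{j>k}a_j\Big]\le e^{-c_2k}.
$$
This is the first inequality of the theorem.

For the second, let $S$ be the union of $S_0$ with a set attaining $n_0(c_1\delta/h_c)$, when that number is finite. Equation (A4) and Lemma 4(b) give $D\ge P(E_S)\ge b_c^{|S|}$. ∎

## APPENDIX E: CALCULATION OF THE SINGULARITY ON $\mathbb Z^d$

We prove Theorem 7. Distances are in the maximum norm, $\Lambda_r(i)$ is the box of radius $r$ around $i$, and $\partial$ denotes the outer vertex boundary. We put $R=\log(1/\delta)$.

In both cases of the theorem, the field $g=h_c\mathbf 1_O$ satisfies the weak-mixing bound
$$
\omega(r):=\sup_i\Big[\langle x_i\rangle^+_{\Lambda_r(i),g}-\langle x_i\rangle^-_{\Lambda_r(i),g}\Big]\le Ce^{-cr}. \tag{E1}
$$
For $\beta<\beta_c$, Ding, Song, and Sun proved this for arbitrary fields (Ref. [24], Theorem 1.1 and Corollary 1.6). For a uniform positive field and any $\beta$, see App. F.

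### 1. Shape of the rare region

Suppose $0\notin\Lambda_r(i)$. Replace $x_i$ by its conditional mean given the spins outside this box, and apply Eq. (A1). This gives
$$
G(i)\le\tfrac12\,\omega(r)\sum_{j\in\partial\Lambda_r(i)}G(j). \tag{E2}
$$
In particular, $G(i)\le Ce^{-c|i|}$. By Eq. (A2), $\log G$ is Lipschitz on the lattice. These two facts give $N(\delta)\asymp R^d$.

Define $u_R(\xi)=-R^{-1}\log G(\lfloor R\xi\rfloor)$. Every sequence $\delta\downarrow0$ has a subsequence along which $u_R$ converges locally uniformly to a Lipschitz function $u$. It suffices to prove Eq. (3) along each such subsequence.

The limit satisfies $u(0)=0$ and $u(\xi)\ge c|\xi|$. By Eqs. (E1) and (E2), it also satisfies
$$
\min_{|\xi'-\xi|=\ell}u(\xi')\le u(\xi)-c\ell\qquad(0<\ell<|\xi|).
$$
Suppose $u(\xi)=1$. For every small $\ell$, the Lipschitz bound then gives a ball of radius proportional to $\ell$, centered at distance $\ell$ from $\xi$, on which $u<1$. The set $\{u=1\}$ thus has no density points, and so has volume zero.

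Let $H=\mathbb R^d$ for the smoother and $H=\{\xi_1\le0\}$ for the filter. The compact set $K=H\cap\{u\le1\}$ has positive volume $|K|$, and
$$
N(\delta)/R^d\to|K|. \tag{E3}
$$

### 2. Cost of unanimity

Let $K'\subset H$ be a finite union of closed cubes, and let $S=RK'\cap\mathbb Z^d$. For either sign,
$$
P(y_i=\pm1\text{ for all }i\in S)=\frac{\big\langle e^{\pm h\sum_{i\in S}x_i}\big\rangle_0}{(2\cosh h)^{|S|}}=e^{-I|K'|R^d+o(R^d)}. \tag{E4}
$$
To see the second equality, replace $h$ by $h_c$, which changes the logarithm by at most $C\delta|S|$. Then delete the bonds leaving $S$, which changes it by at most $CR^{d-1}$. The numerator becomes a ratio of free partition functions, whose logarithms per site converge to $p(\pm h_c)=p(h_c)$ and $p(0)$ [19].

The probability is at most $(1-b_c)^{|S|}$, so $I>0$. Reversing or omitting the condition at site $0$ changes it by a bounded factor.

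### 3. Upper bound on the discord

Choose a finite union of closed cubes $K_-\subset H\cap\{u<1\}$ with volume arbitrarily close to $|K|$. For small $\delta$, every site of $RK_-$ has $G(i)>C_1\delta$. By Lemma 4(a), discord forces $y_i=-y_0$ at all these sites other than $0$. Equation (E4) yields
$$
\liminf\,R^{-d}(-\log D)\ge I|K|. \tag{E5}
$$

### 4. Lower bound on the discord

Fix $\eta>0$, and put $U=\{i\in\mathbb Z^d:G(i)\ge\delta^{1+\eta}\}$. For small $\delta$, this set contains $0$, has at most $CR^d$ sites, and lies in $R\{u\le1+2\eta\}$.

Consider the points of $H$ within distance $4\eta$ of $\{u\le1+2\eta\}$. These compact sets decrease to $K$ as $\eta\downarrow0$. We can therefore cover them by finite unions of cubes $K_+\subset H$ with $|K_+|\to|K|$.

Put $S=RK_+\cap\mathbb Z^d$ and $r=\lfloor\eta R\rfloor$. Let $\nu$ and $\nu'$ be the plus states in the fields $h_c\mathbf 1_O$ and $h_c\mathbf 1_S$. For small $\delta$, we have $S\supset S_0$, and the two fields agree within distance $2r+2$ of $U$.

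We claim that, for small $\delta$,
$$
f(x_{\partial U}):=\frac{\nu'(x_{\partial U})}{\nu(x_{\partial U})}\le2\quad\text{for every configuration on }\partial U. \tag{E6}
$$
This is an instance of the passage from weak mixing to ratio mixing [25], and we give a direct proof.

Let $W$ be the set of sites at distance exactly $r+1$ from $\partial U$. Condition both measures on the same spin values on any subset of $\partial U$. The conditioned measures are stochastically ordered.

For $w\in W$, the box $\Lambda_r(w)$ contains no conditioned site, and the fields agree on it. The two means of $x_w$ therefore differ by at most $\omega(r)$. Under a monotone coupling, the configurations agree on $W$ except with probability at most $|W|\omega(r)$.

Given the spins on $W$, the two laws coincide within distance $r$ of $\partial U$, by the Markov property. Hence the conditional probabilities for one further spin of $\partial U$ differ by at most $|W|\omega(r)$. Each of these probabilities is bounded below by a positive constant. Revealing the spins of $\partial U$ one at a time gives
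$$
f\le\big(1+C|W|\omega(r)\big)^{|\partial U|}.
$$
The right side tends to $1$, since both sets have at most $CR^d$ sites and $\omega(r)\le Ce^{-c\eta R}$. This proves Eq. (E6).

The conditional mean of $x_0$ given $x_{\partial U}$ is the same under $\nu$ and $\nu'$. Also, $\nu(f)=1$. Equations (A1) and (E6) now give
$$
m(h_c)-m_S(h_c)=-\langle x_0;f\rangle_{h_c\mathbf 1_O}\le\sum_{j\in\partial U}G(j)\le CR^d\delta^{1+\eta}.
$$
This is eventually less than $c_1\delta$. Lemma 4 and Eq. (E4) then show that both $D$ and $\Gamma/\delta$ are at least $\exp[-I|K_+|R^d+o(R^d)]$.

Let $\eta\downarrow0$, and combine this bound with Eq. (E5), Eq. (E3), and $\Gamma\le C\delta D$. We obtain Eq. (3). For the smoother, every subsequential limit is $u=\tau$, so $|K|=v$. This proves Eq. (4). ∎

## APPENDIX F: WEAK MIXING IN A UNIFORM FIELD

Weak mixing in a nonzero field is known [26, 27]. We include a proof of Eq. (E1), in the spirit of those works, for a uniform field $h>0$ and any $\beta$ and $d$. By monotonicity, it suffices to treat boxes $\Lambda_n=\Lambda_n(0)$ with $n$ a large multiple of $8$.

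Take minus boundary conditions. Given the spins, open each edge joining equal spins independently with probability $1-e^{-2\beta}$. This is the Edwards–Sokal coupling. Let $\mathcal C$ be the set of sites of $\Lambda_n$ joined to the exterior by open edges, and put $v_j=|\mathcal C\cap\Lambda_j|$.

Fix $1\le j\le n$. Explore the open cluster of the exterior, without continuing from any site reached in $\Lambda_j$. Let $T$ be the set of sites reached in $\Lambda_j$, so that $|T|\le v_j-v_{j-1}$.

Remove the sites reached outside $\Lambda_j$. Given the exploration, the remaining graph carries the same coupling with free boundary conditions, conditioned on $x_T=-1$. Let $\mathcal C'$ be the union of the clusters meeting $T$ in this graph. Then $v_j\le|\mathcal C'|$.

Flipping the spins of $\mathcal C'$ is a bijection onto the configurations with $x_T=+1$. It multiplies the weight by $e^{2h|\mathcal C'|}$. Therefore
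$$
E\big[e^{2h|\mathcal C'|}\,\big|\,\text{exploration}\big]=\frac{Z(x_T=+1)}{Z(x_T=-1)}\le e^{(2h+4d\beta)|T|}.
$$

Put $\gamma=1+2d\beta/h$. By Markov's inequality and a union bound, with probability at least $1-ne^{-hn/4}$,
$$
v_j\le\gamma(v_j-v_{j-1})+n/8\qquad(1\le j\le n).
$$
Equivalently, $v_{j-1}-n/8\le(1-1/\gamma)(v_j-n/8)$. Iterating from $j=n$ gives $v_{3n/4}<n/4$ for large $n$. On this event, $\mathcal C$ cannot reach $\Lambda_{n/2}$.

Given $\mathcal C$, the other spins have free boundary conditions. By Griffiths' inequalities, their magnetization increases with the domain [19]. Hence
$$
\langle x_0\rangle^-_{\Lambda_n}\ge\langle x_0\rangle^{\rm free}_{\Lambda_{n/2}}-2ne^{-hn/4},\qquad
\langle x_0\rangle^+_{\Lambda_n}\le\langle x_0\rangle^+_{\Lambda_{n/2}}.
$$

Finally, on any finite graph with a uniform field $h>0$, one has $\langle x_0;x_i\rangle\le(\cosh h)^{-\mathrm{dist}(0,i)}$ (Ref. [15], Lemma 3.2 of the arXiv version). Plus boundary conditions add a field of at most $2d\beta$ on the outer layer of the box. By GHS,
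$$
\langle x_0\rangle^+_{\Lambda_{n/2}}-\langle x_0\rangle^{\rm free}_{\Lambda_{n/2}}\le Cn^{d-1}(\cosh h)^{-n/2}.
$$
Together, these bounds prove Eq. (E1). ∎

## REFERENCES

[1] S. Geman and D. Geman, IEEE Trans. Pattern Anal. Mach. Intell. **6**, 721 (1984).

[2] J. M. Pryce and A. D. Bruce, J. Phys. A **28**, 511 (1995).

[3] A. W. Drake, "Observation of a Markov source through a noisy channel," in *IEEE Symposium on Signal Transmission and Processing* (1965).

[4] E. Ordentlich and T. Weissman, "On the optimality of symbol-by-symbol filtering and denoising," IEEE Trans. Inf. Theory **52**, 19 (2006).

[5] M. Bauer, A. C. Barato, and U. Seifert, "Optimized finite-time information machine," J. Stat. Mech. (2014) P09010.

[6] J. Bechhoefer, "Hidden Markov models for stochastic thermodynamics," New J. Phys. **17**, 075003 (2015).

[7] E. Lathouwers and J. Bechhoefer, "When memory pays: Discord in hidden Markov models," arXiv:1704.08719 (2017).

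[8] R. B. Griffiths, Phys. Rev. Lett. **23**, 17 (1969).

[9] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964).

[10] T. Nowotny and U. Behn, "Convolution of multifractals and the local magnetization in a random field Ising chain," arXiv:cond-mat/0102328 (2001).

[11] M. Aizenman, D. J. Barsky, and R. Fernández, J. Stat. Phys. **47**, 343 (1987).

[12] H. Duminil-Copin, S. Goswami, and A. Raoufi, "Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature," Commun. Math. Phys. **374**, 891 (2020).

[13] Y. Aoun, "Sharp asymptotics of correlation functions in the subcritical long-range random-cluster and Potts models," Electron. Commun. Probab. **26** (2021).

[14] R. Graham, J. Stat. Phys. **29**, 177 (1982).

[15] S. Ott, "Sharp asymptotics for the truncated two-point function of the Ising model with a positive field," Commun. Math. Phys. **374**, 1361 (2020); arXiv:1810.06869.

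[16] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971).

[17] R. B. Griffiths, C. A. Hurst, and S. Sherman, J. Math. Phys. **11**, 790 (1970).

[18] T. D. Lee and C. N. Yang, Phys. Rev. **87**, 410 (1952).

[19] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems* (Cambridge University Press, 2017).

[20] C. M. Newman, Commun. Math. Phys. **74**, 119 (1980).

[21] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," Electron. J. Probab. **20** (2015); arXiv:1401.6450.

[22] P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945).

[23] H. Furstenberg, Trans. Amer. Math. Soc. **108**, 377 (1963).

[24] J. Ding, J. Song, and R. Sun, "A new correlation inequality for Ising models with external fields," Probab. Theory Relat. Fields **186**, 477 (2023); arXiv:2107.09243.

[25] K. S. Alexander, "On weak mixing in lattice models," Probab. Theory Relat. Fields **110**, 441 (1998).

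[26] R. H. Schonmann and S. B. Shlosman, Commun. Math. Phys. **170**, 453 (1995).

[27] S. Ott, "Weak mixing and analyticity of the pressure in the Ising model," Commun. Math. Phys. **377**, 675 (2020).
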